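# COMPARING POLYHEDRAL RISK MEASURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multiperiod polyhedral risk measure is the optimal value of a linear multistage stochastic program whose right-hand side contains the process to be assessed. We study when one such functional is bounded by another on every finite scenario tree. Under dual feasibility this holds if and only if, on each bounded set, decisions of the second program can be translated into decisions of the first by a nonanticipative piecewise affine rule that raises the cost in no scenario. We also obtain a sharp bound on the size of a counterexample. For the conic representations of Eichhorn and Römisch, with one dynamic equation per period, complete recourse, and cones given by generators, the order is decidable in polynomial time. If several dynamic constraints per period are admitted and the horizon is part of the input, then exact comparison, equality, and independence of the filtration are coNEXP-complete, even for coherent risk measures with complete recourse. So is feasibility of multistage adjustable robust linear programs with polyhedral right-hand side uncertainty. In the larger class, comparison over independent incomes is decidable, whereas comparison over independent and identically distributed incomes is undecidable for seven periods.

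**Key words.** stochastic programming, polyhedral risk measure, coherent, scenario tree, adjustable robust optimization, computational complexity, undecidability

**AMS subject classifications.** 90C15, 90C60, 91B30, 03D35

## 1. Introduction

Risk aversion does little harm to the structure of a stochastic program if the risk measure is itself the optimal value of a linear stochastic program. Eichhorn and Römisch [5] based the class of polyhedral risk measures on this observation. Guigues and Römisch [10] enlarged the class by admitting several dynamic constraints per period.

The drawback of such a definition is that the modeler chooses matrices, while the risk measure remains implicit. Different matrices may describe the same functional. It is not visible which of two functionals is more cautious, or whether a functional reacts to the flow of information at all. In [5, Remark 3.16] five examples are ordered by inspecting their dual feasible sets, and [5, Corollary 3.10] derives coherence from an inclusion of the same kind. We ask whether there is a general method for such comparisons and how complicated it must be.

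Our starting point is a functional

$$\rho(z)=\inf\{\mathbb E\langle c,y\rangle:\ y=(y_1,\dots,y_T)\text{ adapted},\ Ay+Bz\le d\} \tag{1.1}$$

of a value process $z=(z_1,\dots,z_T)$. Given a second functional $\hat\rho$ of this form, we want to know whether $\hat\rho(z)\le\rho(z)$ for all processes on all scenario trees. This is also the question whether two linear multistage models with random right-hand sides can be ranked before their distribution is known.

Earlier comparison results concern a given finite model. Examples are containment of polyhedra [9], bounds between static and nested risk measures on a fixed tree [12], and comparison of policies in a robust Markov decision process [7]. For neighboring problems of continuous linear optimization over time, the lower bounds known to us do not go beyond PSPACE. Adjustable robust linear programming is NP-hard [3]. Multistage programs with decision-dependent probabilities [4] and quantified linear implications [6] are PSPACE-hard. Such bounds exclude efficient algorithms only under unproved hypotheses. The bounds obtained here exclude them unconditionally.

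Several ideas come from other fields. Pathwise certificates and reductions to finite trees are known for martingale inequalities [2]. Our hardness proof uses Savitch's bisection of a computation [15], the storage of exponentially long strings in real numbers as in Fischer and Rabin [8], and the piecewise linear simulation of Turing machines [13]. The obstacle in our setting is that a convex program can neither branch nor punish an arbitrarily small error by a fixed amount. Our undecidability result is in the spirit of the theorem of Hatami and Norine [11] on graph densities, although the reduction is different.

In section 2 we fix the setting and settle the conic case of [5] by linear programming. In section 3 we show that every valid inequality between dual feasible functionals (1.1) has a pathwise proof on bounded sets. In section 4 we prove that exact comparison with variable horizon is coNEXP-complete, and we transfer this result to robust linear programs. Section 5 treats independent incomes, where comparison is decidable, and identically distributed independent incomes, where it is not. All lower bounds for risk measures concern the class (1.1), not the narrower class of [5].

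## 2. Polyhedral risk measures

Let $T\ge2$. A *scenario tree* is a finite set $\Omega$ of scenarios with positive probabilities and a filtration $\{\emptyset,\Omega\}=\mathcal F_1\subseteq\dots\subseteq\mathcal F_T=2^\Omega$. The atoms of $\mathcal F_t$ are the *nodes* of period $t$. A tree without its probabilities is a *skeleton*. A value process $z$ is real-valued and adapted, and $\xi_t=z_t-z_{t-1}$, $t=2,\dots,T$, are its *incomes*. We write $x^t=(x_1,\dots,x_t)$ and use the maximum norm throughout.

**Definition 2.1.** *A* polyhedral functional *is given by* (1.1)*, where $y_t\in\mathbb R^{k_t}$, $k_t\ge0$, and the constraints hold in every scenario. We set $P=\{(z,y):Ay+Bz\le d\}$ and always assume* dual feasibility*: $c+A'u=0$ for some $u\ge0$. We write $\hat\rho\preceq\rho$ if $\hat\rho(z)\le\rho(z)$ for every value process on every scenario tree.*

Dual feasibility implies $\rho>-\infty$. Up to slack variables and copies of $z_t$, this is the format of [10] with affine right-hand sides. The data of $\hat\rho$ carry hats. In algorithmic statements all data are rational and listed in binary.

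As in [5, Definition 3.2], a real-valued $\rho$ is *coherent* if, on every tree, it is sublinear and nonincreasing and satisfies $\rho(z_1+r,\dots,z_T+r)=\rho(z)-r$. The following lemma produces coherent examples.

**Lemma 2.2.** *Let $G(y,\xi)$ be built from rational linear forms by sums and maxima, with $\inf_yG(y,0)>-\infty$. Let $\Gamma\ge1$ be a rational Lipschitz constant of $G$ in each $\xi_t$. Then*

$$\rho_G(z)=\inf_{y\text{ adapted}}\mathbb E\Big[-\frac1T\sum_{t=1}^Tz_t+\frac{G(y,\xi)}{2\Gamma T}\Big]$$

*is a coherent polyhedral functional. A representation* (1.1) *can be computed in polynomial time. Its additional variables belong to period $T$, and it has* complete recourse*: every $(z,y^{T-1})$ can be completed to a point of $P$.*

*Proof.* Introduce in period $T$ an epigraph variable for each maximum and one for the whole integrand. The resulting constraints can always be met. The deterministic program with $z=0$ is feasible and bounded, which gives dual feasibility. Hence $\rho_G$ is finite.

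The integrand is sublinear in $(y,z)$ and drops by $r$ if $r$ is added to all $z_t$. It is nonincreasing in $z_t$, because $z_t$ enters at most two incomes. These properties pass to the infimum. ∎

Whenever two such functionals are compared, the same $\Gamma$ is used for both.

We first consider the original class. We call $\rho$ *scalar conic* if its constraints are

$$y_t\in Y_t,\qquad \sum_{\tau=0}^{t-1}\langle w_{t,\tau},y_{t-\tau}\rangle=z_t\qquad(t=1,\dots,T),$$

where the $Y_t$ are polyhedral cones with $\langle w_{t,0},Y_t\rangle=\mathbb R$, and if the sets

$$D_t=\Big\{u\in\mathbb R^T:\ c_t+\sum_{\nu=t}^Tu_\nu w_{\nu,\nu-t}\in-Y_t^*\Big\}$$

have a common point. Here $Y_t^*$ is the polar cone. Under these assumptions [5, Theorem 3.9] states that

$$\rho(z)=\sup_{\lambda\in\Lambda}-\mathbb E\langle\lambda,z\rangle,\qquad \Lambda=\{\lambda\text{ adapted}:\ \mathbb E[\lambda|\mathcal F_t]\in D_t\ (t=1,\dots,T)\}. \tag{2.1}$$

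Put $K_t=D_t\cap\dots\cap D_T$ and $C_1=F_1=K_1$. Recursively, let $F_{t+1}$ be the smallest face of $K_{t+1}$ containing $C_t$, and let

$$C_{t+1}=\{v\in F_{t+1}:\ v^t=u^t\text{ for some }u\in C_t\}.$$

**Proposition 2.3.** *For scalar conic functionals, $\hat\rho\preceq\rho$ holds if and only if $\hat C_t\subseteq D_t$ for all $t$. If it fails, it fails on a tree with at most $T$ scenarios. If the cones are given by generators, it can be decided in polynomial time.*

*Proof.* On a given tree, (2.1) shows that $\hat\rho\le\rho$ is equivalent to $\hat\Lambda\subseteq\Lambda$. The first two assertions therefore follow from two claims about $M_t=\mathbb E[\lambda|\mathcal F_t]$, $\lambda\in\Lambda$, applied to $\hat\rho$.

First, $M_t\in C_t$. Indeed, $M_t\in K_t$ by convexity. At each node, $M_t$ is a strict convex combination of the succeeding values of $M_{t+1}$. If $M_t\in C_t$, these values lie in the face $F_{t+1}$. They share their first $t$ coordinates with $M_t$, so they lie in $C_{t+1}$.

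Second, every point of the relative interior $\operatorname{ri}C_t$ is a value of some $\lambda=M_t\in\Lambda$ on a tree with $t$ scenarios and $\mathcal F_t=2^\Omega$. For $t=1$ take $\lambda$ constant. Let $v\in\operatorname{ri}C_{t+1}$. Since $C_t\subseteq C_{t+1}$, both sets have the same projection onto the first $t$ coordinates. Thus $v^t=u^t$ for some $u\in\operatorname{ri}C_t\subseteq\operatorname{ri}F_{t+1}$; see [14, Theorems 6.6 and 18.2]. Hence $u$ is a strict convex combination of $v$ and some $\tilde v\in F_{t+1}$, and $\tilde v^t=u^t$. Take the tree for $u$, and split the scenario with $\lambda=u$ in period $t+1$ into two scenarios with values $v$ and $\tilde v$ and the corresponding weights. The new multiplier belongs to $\Lambda$.

Finally, generators of $Y_t$ give explicit inequalities for $D_t$. The set $C_t$ is a projection of the system with one vector in each of $F_1,\dots,F_t$, where the vectors in $F_s$ and $F_{s+1}$ agree in their first $s$ coordinates. Linear programs over this system determine which inequalities of $K_{t+1}$ are tight on $C_t$, and hence $F_{t+1}$. They also test the required inclusions. ∎

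*Example* 2.4. For the functional $\rho_4$ of [5, Example 3.14] and $t\ge2$, the set $C_t$ is given by $u_1=0$, $u_s\in[0,\mu_s]$ for $2\le s\le t$, and $u_t=\dots=u_T$. Let $\rho_3$ be the functional of [5, Example 3.13]. Then $\rho_4\preceq\rho_3$ holds exactly if $\delta_t\ge2\mu_t$ for $2\le t<T$ and $\delta_T\ge\mu_T$.

## 3. Pathwise comparison

For general functionals (1.1), the dual set is a projection that hides further multipliers, and the preceding argument no longer applies. We work with the primal decisions instead.

Let $Q$ be a polyhedron of vectors $a=(a_1,\dots,a_T)$, whose blocks may have any dimension. For a matrix $H$ and an affine map $h$, consider the system

$$Hx\le h(a),\qquad x=(x_1,\dots,x_T),\quad x_t\in\mathbb R^{k_t}. \tag{3.1}$$

A *rule* is a map $a\mapsto x(a)$ on $Q$ such that $x_t$ depends only on $a^t$. Piecewise affine rules have finitely many pieces and need not be continuous.

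**Lemma 3.1.** *Let $Q$ be a nonempty polytope. Exactly one of the following holds.*

(i) *Some piecewise affine rule satisfies* (3.1) *on $Q$.*

(ii) *There are a skeleton in which each node of period $t<T$ has at most $k_t+1$ successors, and an adapted $Q$-valued process $a$ on it, such that no adapted $x$ satisfies* (3.1) *in every scenario.*

*Proof.* Any rule satisfying (3.1) excludes (ii). For the converse, let $Q_t$ be the projection of $Q$ onto $a^t$. We define systems $H_tx^t\le h_t(a^t)$ backwards, starting with $H_T=H$ and $h_T=h$.

Write $H_tx^t=L_tx^{t-1}+N_tx_t$. Let the rows of $U_t$ be the generators of the extreme rays of $\{u\ge0:u'N_t=0\}$, normalized to have sum one. Each has at most $k_t+1$ nonzero entries. Set

$$H_{t-1}=U_tL_t,\qquad h_{t-1}(a^{t-1})=\inf\{U_th_t(a^{t-1},a_t):\ (a^{t-1},a_t)\in Q_t\},$$

with the infimum taken componentwise. All $h_t$ are bounded. They are piecewise affine, since quantifiers can be eliminated from formulas in linear inequalities.

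By Farkas' lemma, if $H_{t-1}x^{t-1}\le h_{t-1}(a^{t-1})$ and $a^t\in Q_t$, then some $x_t$ satisfies $H_tx^t\le h_t(a^t)$. Choose its coordinates successively, each as close to zero as feasibility permits. This choice is piecewise affine. Hence (i) holds unless some component $h_{0,i_0}$ is negative.

In that case fix $\varepsilon>0$ with $h_{0,i_0}+T\varepsilon<0$. We build a skeleton whose nodes of period $t$ are labeled by row indices of $U_t$. The root has label $i_0$. At a node of period $t$ with label $i$ and history $a^{t-1}$, choose $a_t$ such that $a^t\in Q_t$ and

$$(U_th_t(a^t))_i\le h_{t-1,i}(a^{t-1})+\varepsilon .$$

If $t<T$, give the node one successor with label $j$ for each nonzero entry $(U_t)_{ij}$.

Suppose that an adapted $x$ satisfies (3.1) on this skeleton. Since $H_{t-1}x^{t-1}=U_tH_tx^t$, backward induction gives

$$(H_{t-1}x^{t-1})_i\le h_{t-1,i}(a^{t-1})+(T-t+1)\varepsilon$$

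at every node of period $t$ with label $i$. At the root this reads $0\le h_{0,i_0}+T\varepsilon$, a contradiction. Thus (ii) holds. ∎

We apply the lemma with $a_t=(z_t,y_t)$ and $x=\hat y$ to the system

$$(z,\hat y)\in\hat P,\qquad\langle\hat c,\hat y\rangle\le\langle c,y\rangle. \tag{3.2}$$

**Lemma 3.2.** *Fix a skeleton. Then $\hat\rho(z)\le\rho(z)$ holds for all $z$ and all positive probabilities if and only if, for every adapted $P$-valued $(z,y)$, some adapted $\hat y$ satisfies* (3.2) *in every scenario.*

*Proof.* Sufficiency follows by taking expectations. For necessity fix $(z,y)$. Since $\hat\rho(z)\le\rho(z)<\infty$, the polyhedron $\mathcal Y$ of feasible adapted $\hat y$ is nonempty. Put $\Delta_\omega(\hat y)=\langle\hat c,\hat y(\omega)\rangle-\langle c,y(\omega)\rangle$ and

$$\vartheta(p)=\inf_{\hat y\in\mathcal Y}\sum_\omega p_\omega\Delta_\omega(\hat y).$$

This function is concave on the probability simplex. It is finite and nonpositive at positive $p$, and hence nonpositive on the whole simplex. Linear programming duality gives $\min_{\hat y\in\mathcal Y}\max_\omega\Delta_\omega(\hat y)=\max_p\vartheta(p)\le0$. The minimum is finite and therefore attained. ∎

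**Theorem 3.3.** *For polyhedral functionals $\hat\rho$ and $\rho$ the following are equivalent.*

(a) $\hat\rho\preceq\rho$.

(b) *$\hat\rho\le\rho$ on all trees in which each node of period $t<T$ has at most $\hat k_t+1$ successors.*

(c) *For every $R>0$ there is a piecewise affine rule $\hat y_t=\hat y_t(z^t,y^t)$ that satisfies* (3.2) *for all $(z,y)\in P$ with $\|(z,y)\|\le R$.*

*Proof.* Clearly (a) implies (b). Assume (b), and let $Q$ be the polytope in (c), which we may assume to be nonempty. Lemma 3.2 excludes alternative (ii) of Lemma 3.1, so (c) holds. Finally, any feasible $(z,y)$ on a finite tree is bounded. Applying the rule from (c) and taking expectations gives (a). ∎

Thus a false inequality has a counterexample with at most $\prod_{t<T}(\hat k_t+1)$ scenarios. Corollary 4.4 shows that this bound can be attained.

*Remark* 3.4. The rule in (c) does not involve probabilities. It therefore proves the inequality on every filtered probability space, provided that $z$ and the decisions are taken from $L_\infty$. Its dependence on $R$ cannot be dropped, as $\hat\rho(z)=\inf_{\hat y_1}\mathbb E(z_2-\hat y_1)^+$ and $\rho=0$ show.

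**Lemma 3.5.** *For rational data and any polyhedron $Q$, statement* (ii) *of Lemma* 3.1 *can be verified nondeterministically in time polynomial in the input length and in $\prod_{t<T}(k_t+1)$.*

*Proof.* Guess the skeleton. On it, (3.1) becomes a linear system $\mathbf Hx\le\mathbf h(a)$ in the node variables, where $\mathbf H$ does not depend on $a$. This system is unsolvable if and only if $u'\mathbf h(a)<0$ for a generator $u$ of an extreme ray of $\{u\ge0:u'\mathbf H=0\}$. Such generators can be chosen with encoding length polynomial in that of $\mathbf H$ [16, Chapter 10]. Guess $u$. The existence of a suitable adapted $Q$-valued $a$ is then decided by a linear program. ∎

## 4. Complexity of comparison

NEXP is the class of languages accepted by nondeterministic Turing machines in time $2^{\mathrm{poly}(n)}$, and coNEXP consists of their complements. Completeness refers to polynomial-time many-one reductions; see [1].

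We call a function *piecewise linear* if it is built from rational linear forms by sums, differences, and maxima. Such a function is Lipschitz continuous and positively homogeneous. It can be written effectively as a difference of two maxima of linear forms, by induction and the identity

$$\max\{g_1-g_2,\,g_3-g_4\}=\max\{g_1+g_4,\,g_2+g_3\}-(g_2+g_4).$$

### 4.1. A stochastic program that checks a computation

Fix a nondeterministic one-tape machine with two possible moves, not necessarily distinct, in every configuration. Assume that its accepting state is never left. For an input word and an integer $m\ge1$, we say that the input is *accepted* if some run of $2^m$ steps ends in the accepting state. Coordinates of vectors in $\mathbb R^5$ are denoted by upper indices in parentheses.

**Lemma 4.1.** *There are an integer $\theta\ge2$ and nonexpansive piecewise linear maps $f_1,f_2:\mathbb R^5\to\mathbb R^5$, depending only on the machine, with the following property. From an input word one can compute in polynomial time a rational $e\in[0,1]^5$ such that*

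$$\kappa:=\max_{w\in\{1,2\}^{2^m}}f_w(e)^{(2)}=\begin{cases}\theta^{-2^m}&\text{if the input is accepted},\\0&\text{otherwise}.\end{cases}$$

*Here $f_w$ is the composition of the maps listed in $w$.*

*Proof.* Let the tape symbols be $0,\dots,\gamma-1$, with blank $0$. Encode a half tape $a_1a_2\dots$ by $\sum_j2a_j(2\gamma)^{-j}$. This number lies in $[2a_1,2a_1+1]/(2\gamma)$, and these intervals are disjoint for different $a_1$.

The code of a configuration is a point of $[0,1]^5$. Its coordinates are the constant $1$, the indicator of the accepting state, a rational label of the state, the half tape to the left of the head, and the half tape starting at the head. Both half tapes are read away from the head. The state and the two first symbols divide the codes among finitely many disjoint closed boxes in the hyperplane $x^{(1)}=1$. On each box, each move acts as a rational linear map.

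For box $\nu$, with bounds $l_{\nu i}\le x^{(i)}\le l'_{\nu i}$, put

$$\delta_\nu(x)=\max_{2\le i\le5}\max\{0,\ l_{\nu i}x^{(1)}-x^{(i)},\ x^{(i)}-l'_{\nu i}x^{(1)}\}.$$

This function vanishes on box $\nu$ and is bounded away from zero on the other boxes. Suppose that a coordinate of a move equals the linear form $\ell_\nu$ on box $\nu$. For a large integer $K$, it then equals $\max_\nu(\ell_\nu-K\delta_\nu)$ on all boxes.

So both moves extend to piecewise linear maps on $\mathbb R^5$. Divide them by a common integer Lipschitz constant $\theta\ge2$, and let $e$ be the code of the initial configuration. By homogeneity, $f_w(e)$ is $\theta^{-|w|}$ times the code reached by the run $w$. ∎

For $j\ge0$ define

$$V_j(u,v)=\min\{\|v-f_w(u)\|:\ w\in\{1,2\}^{2^j}\}.$$

Since all $f_w$ are nonexpansive and fix the origin, we have

$$0\le V_j(u,v)\le\|u\|+\|v\|,\qquad |V_j(u,v)-V_j(\tilde u,\tilde v)|\le\|u-\tilde u\|+\|v-\tilde v\|, \tag{4.1}$$

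$$V_j(u,v)\le V_{j-1}(u,r)+V_{j-1}(r,v)\qquad(j\ge1), \tag{4.2}$$

$$v^{(2)}\le\kappa s^++\|u-s^+e\|+V_m(u,v)\qquad(s\in\mathbb R). \tag{4.3}$$

Only $V_0$ will occur in the program.

Let $T=16m+12$. We name the $T-1$ incomes, in the order in which they are revealed, by

$$\xi=(s,u_m,v_m;\ \ r_m,b_m,u_{m-1},v_{m-1};\ \ \dots;\ \ r_1,b_1,u_0,v_0),$$

where $s,b_j\in\mathbb R$ and $u_j,v_j,r_j\in\mathbb R^5$. There are $m$ scalar decisions, which we index by rounds rather than periods. The decision $y_j$ is taken in the period just before $b_j$ is revealed.

The pair $(u_j,v_j)$ represents the claim that $v_j$ is reached from $u_j$ in $2^j$ steps. The point $r_j$ is a proposed midpoint, and the sign of $b_j$ selects the half to be checked. The decision $y_j$ is a bet on this sign. Set

$$\begin{aligned}
N_j&=|s|+\|u_j\|+\|r_j\|+\|v_j\|,\\
\pi_j^-&=\|u_{j-1}-u_j\|+\|v_{j-1}-r_j\|+2(N_j+b_j)^+,\\
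\pi_j^+&=\|u_{j-1}-r_j\|+\|v_{j-1}-v_j\|+2(N_j-b_j)^+,\\
G_j&=|b_j-y_j|-|b_j|-\min\{\pi_j^-,\pi_j^+\},
\end{aligned}$$

and

$$\psi(y,\xi)=v_m^{(2)}-\|u_m-s^+e\|+\sum_{j=1}^m2^{m-j+1}G_j-2^mV_0(u_0,v_0). \tag{4.4}$$

The decisions occur only in the convex terms $|b_j-y_j|$. Every other term is obtained from one of finitely many fixed piecewise linear functions by scaling and a linear substitution. For the second term, note that $s^+e=(se)^+$ coordinatewise. Hence we can compute, in time polynomial in $m$ and the input length, a decomposition

$$\psi(y,\xi)=\hat g(y,\xi)-g(\xi), \tag{4.5}$$

in which $\hat g$ and $g$ are sums of $O(m)$ maxima of linear forms.

**Proposition 4.2.**

(a) *There is a rule $y(\xi)$ with $\psi(y(\xi),\xi)\le\kappa s^+$ for all $\xi$.*

(b) *On every tree with fewer than $2^m$ scenarios, and for every adapted $\xi$, some adapted $y$ satisfies $\psi\le0$ in every scenario.*

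(c) *If the input is accepted, there are a tree with $2^m$ scenarios and an adapted $\xi$ with $s=1$ and $\|\xi\|\le4$ such that $\mathbb E\psi\ge\kappa$ for all adapted $y$. On this tree, the anticipative choice $y_j=b_j$ gives $\psi<0$.*

*Proof.* Let $\epsilon_j\in\{-1,+1\}$ be the sign for which $\pi_j^{\epsilon_j}$ is smaller, with $\epsilon_j=+1$ in case of a tie. Put $W_j^-=V_{j-1}(u_j,r_j)$ and $W_j^+=V_{j-1}(r_j,v_j)$. Consider decisions

$$y_j=\tfrac12(W_j^--W_j^+)+\eta_j,\qquad|\eta_j|\le|s|.$$

By (4.1), $|y_j|\le N_j$. The function $b\mapsto|b-y_j|-|b|$ is $2$-Lipschitz and equals $-\epsilon y_j$ if $\epsilon b\ge N_j$. Therefore

$$|b_j-y_j|-|b_j|\le-\epsilon_jy_j+2(N_j-\epsilon_jb_j)^+.$$

Subtracting $\pi_j^{\epsilon_j}$ and using (4.1) and (4.2), we obtain

$$\begin{aligned}
G_j&\le-\epsilon_jy_j-W_j^{\epsilon_j}+V_{j-1}(u_{j-1},v_{j-1})\\
&=V_{j-1}(u_{j-1},v_{j-1})-\tfrac12(W_j^-+W_j^+)-\epsilon_j\eta_j\\
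&\le V_{j-1}(u_{j-1},v_{j-1})-\tfrac12V_j(u_j,v_j)-\epsilon_j\eta_j .
\end{aligned}$$

When these bounds are inserted in (4.4), the sum telescopes. With (4.3) we get

$$\psi\le\kappa s^+-\sum_{j=1}^m2^{m-j+1}\epsilon_j\eta_j. \tag{4.6}$$

Taking $\eta=0$ proves (a).

In (b), some sign vector $(\epsilon_m^*,\dots,\epsilon_1^*)$ occurs in no scenario. Put $\eta_j=-\epsilon_j^*\kappa s^+/2$ if $\epsilon_i=\epsilon_i^*$ for all $i>j$, and $\eta_j=0$ otherwise. These earlier signs are known when $y_j$ is chosen. In each scenario let $j$ be the largest index with $\epsilon_j\ne\epsilon_j^*$. The right-hand side of (4.6) equals

$$\kappa s^+\Big(1+\sum_{i>j}2^{m-i}-2^{m-j}\Big)=0 .$$

For (c), let $x_0=e,x_1,\dots,x_{2^m}$ be the orbit under $f_1,f_2$ of an accepting run. Then $\|x_l\|\le1$. Put $s=1$ and $(u_m,v_m)=(x_0,x_{2^m})$. If $(u_j,v_j)=(x_l,x_{l+2^j})$, put $r_j=x_{l+2^{j-1}}$. Then continue, each with probability $1/2$, by

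$$(b_j,u_{j-1},v_{j-1})=(-N_j,u_j,r_j)\qquad\text{or}\qquad(N_j,r_j,v_j).$$

Here $1\le N_j\le4$, and in every scenario

$$\psi=\kappa+\sum_{j=1}^m2^{m-j+1}(|b_j-y_j|-N_j).$$

For adapted $y$, the conditional mean of $|b_j-y_j|$ is at least $N_j$. For $y_j=b_j$ we get $\psi\le\kappa-2<0$. ∎

### 4.2. Risk measures

We call $\rho$ *independent of the filtration* if $\rho(z)$ depends only on the distribution of $z$.

**Theorem 4.3.** *For polyhedral functionals with rational data and variable horizon $T$, each of the following problems is* coNEXP*-complete:*

(i) *deciding whether $\hat\rho\preceq\rho$;*

(ii) *deciding whether $\hat\rho=\rho$ on all scenario trees;*

(iii) *deciding whether $\hat\rho$ is independent of the filtration.*

*They remain* coNEXP*-hard for coherent functionals with complete recourse. For fixed $T$ they belong to* coNP.

*Proof.* By Theorem 3.3 and Lemma 3.2, $\hat\rho\preceq\rho$ fails if and only if statement (ii) of Lemma 3.1 holds for the system (3.2) with $Q=P$. The product $\prod_{t<T}(\hat k_t+1)$ is at most exponential in the input length, and it is polynomial for fixed $T$. Lemma 3.5 gives the upper bounds for (i), and hence for (ii).

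For (iii), let $\hat\rho^\circ$ arise from $\hat\rho$ by moving all decisions of periods $2,\dots,T$ to period $T$. This functional depends only on the distribution of $z$. It equals $\hat\rho$ evaluated with $\mathcal F_2=2^\Omega$. Thus (iii) asks whether $\hat\rho=\hat\rho^\circ$, which is an instance of (ii).

For hardness, fix a machine that accepts a NEXP-complete language within $2^m$ steps, where $m$ is a polynomial in the input length. With the functions from (4.5), let $\rho=\rho_g$ and $\hat\rho=\rho_{\max\{\hat g,g\}}$. By Lemma 2.2, both are coherent, have complete recourse, and are computable in polynomial time. Moreover,

$$\hat\rho(z)-\rho(z)=\frac1{2\Gamma T}\inf_{y\text{ adapted}}\mathbb E\,\psi(y,\xi)^+ . \tag{4.7}$$

If the input is not accepted, then $\kappa=0$, and Proposition 4.2(a) gives $\hat\rho=\rho$. In particular, $\hat\rho$ is independent of the filtration.

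If the input is accepted, (4.7) is positive on the tree of Proposition 4.2(c). It drops to zero when $\mathcal F_2,\dots,\mathcal F_T$ are replaced by $2^\Omega$, while $\rho(z)$ is unchanged. So all three questions have a negative answer. ∎

**Corollary 4.4.** *For every $m\ge1$ there are coherent polyhedral functionals $\rho\preceq\hat\rho$ with $T=16m+12$ and $\prod_{t<T}(\hat k_t+1)=2^m$ that agree on all trees with fewer than $2^m$ scenarios and differ on a tree with $2^m$ scenarios.*

*Proof.* Use the preceding construction for a machine that accepts at once. Before period $T$, the program of $\hat\rho$ has only the $m$ scalar decisions $y_j$, in distinct periods. Apply (4.7) and Proposition 4.2(b), (c). ∎

*Remark* 4.5. The problems in Theorem 4.3 belong to neither NP nor coNP. Either membership would imply $\mathrm{NEXP}=\mathrm{NP}$, contrary to the nondeterministic time hierarchy theorem [1]. Hence every criterion for $\hat\rho\preceq\rho$ that rests on polynomially long, efficiently checkable certificates misses some valid inequalities.

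The theorem concerns exact comparison. For bounded $z$ the difference (4.7) is doubly exponentially small, and we make no claim about comparison up to a tolerance.

### 4.3. Robust linear programs

A multistage adjustable robust linear program [3] with uncertain right-hand side asks for a rule satisfying (3.1) on a polytope $Q$. Here $Q$ is given by inequalities, which may couple the periods. For this problem the small gap can be amplified.

**Theorem 4.6.** *For rational data and variable $T$, deciding whether some rule satisfies* (3.1) *on $Q$ is* coNEXP*-complete. If a first-stage variable is minimized, it is* coNEXP*-hard to decide whether the optimal value is $0$, even if this value is known to be $0$ or $1$.*

*Proof.* Membership follows from Lemmas 3.1 and 3.5. Write $g=\sum_lg_l$ in (4.5), where each $g_l$ is a maximum of linear forms. Let $C$ bound all $g_l$ on $\|\xi\|\le4$, and let

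$$Q=\{(\xi,\zeta):\ s=1,\ \|\xi\|\le4,\ g_l(\xi)\le\zeta_l\le C\text{ for all }l\},$$

where $\zeta$ is revealed in the last period. Consider the constraint

$$\hat g(y,\xi)-\sum_l\zeta_l\le q, \tag{4.8}$$

linearized by epigraph variables in the last period. For $q\ge0$, Proposition 4.2(a), (c) shows that a feasible rule exists exactly if $q\ge\kappa$. The case $q=0$ proves the first assertion.

For the second assertion we put $m$ further rounds in front, with all new variables in $[0,1]$. First a pair $(p_m,q_m)$ is chosen. For $j=m,\dots,1$ one chooses $o_j$ and observes an uncertain $\beta_j\in[0,1]$. One then chooses $(p_{j-1},q_{j-1})$ within distance $\beta_j$ of $(p_j,o_j)$ and within distance $1-\beta_j$ of $(o_j,q_j)$. At the end we require $\theta q_0\le p_0$.

By induction, these constraints can be met from $(p_j,q_j)$ if and only if $\theta^{2^j}q_j\le p_j$. For necessity take $\beta_j=0$ and $\beta_j=1$. For sufficiency take $o_j=\theta^{2^{j-1}}q_j$ and

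$$(p_{j-1},q_{j-1})=(1-\beta_j)(p_j,o_j)+\beta_j(o_j,q_j).$$

Now impose (4.8) with $q=q_m$ and minimize $p_m$. The optimal value is $\theta^{2^m}\kappa$, which is $1$ for accepted inputs and $0$ otherwise. ∎

Robust feasibility is a quantified linear implication in the sense of [6]. So that problem is coNEXP-hard, too.

## 5. Independent incomes

We now restrict the comparison to *independent models*. In these, $\xi_2,\dots,\xi_T$ are independent, have finitely supported distributions $\mu_2,\dots,\mu_T$, and generate the filtration. If all $\mu_t$ coincide, we speak of an *i.i.d. model*.

### 5.1. Different distributions

**Proposition 5.1.** *Let $\hat k=\sum_t\hat k_t$, $n_1=1$, and $n_t=n_{t-1}(\hat kn_{t-1}+2)$. If $\hat\rho>\rho$ in some independent model, then this happens in one with at most $n_T$ scenarios. For rational data it is decidable whether $\hat\rho\le\rho$ in all independent models.*

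*Proof.* By linear programming duality, $\hat\rho(z)>\rho(z)$ holds if and only if there are a feasible adapted $y$ and a random vector $u\ge0$ such that

$$\mathbb E\big[(\hat c+\hat A'u)_s\,\big|\,\mathcal F_s\big]=0\quad(s=1,\dots,T),\qquad\mathbb E\big[\langle u,\hat Bz-\hat d\rangle-\langle c,y\rangle\big]>0. \tag{5.1}$$

Keep $y$ and $u$ fixed as functions of the incomes, and reduce the supports of $\mu_2,\dots,\mu_T$ in this order.

At step $t$, the equations with $s\ge t$ do not involve the weights of $\mu_t$. Those with $s<t$ are at most $\hat kn_{t-1}$ linear equations in these weights. Add the normalization and an equation preserving the last expectation in (5.1). A basic nonnegative solution has at most $\hat kn_{t-1}+2$ positive weights. This proves the bound.

For given support sizes, (5.1) and the feasibility of $y$ form a finite system of polynomial conditions on $z_1$, the atoms, their weights, $y$, and $u$. Its solvability is decidable by Tarski's theorem [17]. ∎

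### 5.2. Identical distributions

The last proof changes one distribution at a time, which is impossible in an i.i.d. model. No other decision method can replace it.

We use the following problem. A *Wang tile* is a unit square with colored sides. Given finitely many Wang tiles, one asks whether translated copies fill some rectangle so that touching sides have equal colors and the boundary is white. This is undecidable, by the standard encoding of halting computations in framed rectangles; see [18].

**Theorem 5.2.** *Let $T=7$. No algorithm decides, for two coherent polyhedral functionals with rational data and complete recourse, whether $\hat\rho\le\rho$ in all i.i.d. models.*

*Proof.* From a set of Wang tiles we construct a piecewise linear function $\phi(\xi_2,\dots,\xi_7)$ such that $\mathbb E\phi>0$ in some i.i.d. model if and only if a rectangle can be tiled. Writing $\phi=\hat g-g$ with maxima of linear forms and applying Lemma 2.2 then proves the theorem.

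*Step* 1. *Patterns.* A *type* is a tile on which some white sides, possibly none, are marked. Number the types $1,\dots,n$. We call rightward *direction* $2$ and upward *direction* $3$. A type is *open* in a direction if its side in that direction is unmarked. It is *initial* if its left and bottom sides are marked. A type *may follow* another in a direction if the touching colors agree and both types have the same marks on the two sides parallel to that direction.

A *pattern* assigns types to a finite subset of $\mathbb Z_+^2$ containing the origin. The origin must be initial. Every cell that is open in a direction must have a neighbor in that direction whose type may follow its own.

A tiled rectangle with marked boundary is a pattern. Conversely, given a pattern, let $(a,0)$ be the first cell of the bottom row with marked right side. Let $(0,b)$ be the first cell of the left column with marked top. By induction on $j+k$, every cell $(j,k)$ with $j\le a$ and $k\le b$ is present, with the left and right marks of $(j,0)$ and the top and bottom marks of $(0,k)$. These cells form a tiled rectangle with white boundary.

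*Step* 2. *A test for distributions.* Fix $r>0$, $L\in\mathbb R$, and a finitely supported distribution $\mu$. We say that $x\in\mathbb R$ has type $\tau$ and *position* $p(x)=x-\tau L$ if

$$3r<x-\tau L<L-r .$$

A point has at most one type. Let $M(p)$ be the mass of the typed points whose position is within $r$ of $p$. A pair $(x,\tilde x)$ of typed points is a *conflict* if, for some $i\in\{2,3\}$, the type of $x$ is open in direction $i$, $|p(\tilde x)-p(x)/i|\le3r$, and the type of $\tilde x$ may not follow that of $x$ in this direction.

For a point $x_0$ of initial type, let $h$ be the mass of the points of initial type whose position is within $r$ of $p(x_0)$. Put

$$J(r,L,x_0)=h^3-8n\sum_{i=2,3}\int_{\{x\text{ open in direction }i\}}\big(M(p(x)/i)-h\big)^2\mu(dx)-4n^2(\mu\otimes\mu)(\text{conflicts}).$$

For all other $x_0$ put $J=0$.

We claim that $J>0$ implies the existence of a pattern. In this case $h>0$. Call a type *heavy at* $p$ if its points with position within $2r$ of $p$ have mass at least $h/(2n)$. This requires $p>r$. Hence only finitely many cells $(j,k)$ admit a type that is heavy at $p(x_0)2^{-j}3^{-k}$. Assign such a type to each of them. By the definition of $h$, we can choose an initial type at the origin.

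Let $\tau$ be heavy at $p$ and open in direction $i$. Suppose that all points $x$ of type $\tau$ with $|p(x)-p|\le2r$ had $M(p(x)/i)\le h/2$. Then the first subtracted term of $J$ would be at least $h^3$. So one of these points has $M(p(x)/i)>h/2$. Since $|p(x)/i-p/i|\le r$, some type is heavy at $p/i$.

Moreover, every type that is heavy at $p/i$ may follow $\tau$. Otherwise the conflicts would have mass at least $h^2/(4n^2)$, and the second subtracted term would be at least $h^2\ge h^3$. This proves the claim.

*Step* 3. *The function $\phi$.* Expanding the products gives

$$J(r,L,x_0)=\int\chi(r,L,x_0,x_1,x_2,x_3)\,\mu(dx_1)\mu(dx_2)\mu(dx_3).$$

Here $\chi$ is computable from the tiles and does not depend on $\mu$. It is an integer polynomial in indicators $\mathbf 1\{\ell\le r\}$, where the $\ell$ are rational linear forms in $(L,x_0,\dots,x_3)$. Put $\delta=\min\{-\xi_3,\ \xi_3-\xi_2\}$ and

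$$\phi(\xi)=\int_0^{\delta^+}\chi(r,-\xi_2,\xi_4,\xi_5,\xi_6,\xi_7)\,dr .$$

A product of the indicators of $\ell_1,\dots,\ell_q$ integrates to $(\delta-\max\{0,\ell_1,\dots,\ell_q\})^+$. So $\phi$ is piecewise linear. In the i.i.d. model with distribution $\mu$,

$$\mathbb E\phi=\mathbb E\int_0^{\delta^+}J(r,-\xi_2,\xi_4)\,dr .$$

If no rectangle can be tiled, this is nonpositive by Steps 1 and 2.

Conversely, let the cells $0\le j\le a$, $0\le k\le b$ form a tiled rectangle with marked boundary and types $\tau_{jk}$. Put $L=120\cdot2^a3^b$. Let $\mu$ be uniform on $-1$, $-L$, and the points

$$\tau_{jk}L+60\cdot2^{a-j}3^{b-k}.$$

Then $\delta>0$ only for $(\xi_2,\xi_3)=(-L,-1)$, where $\delta=1$.

For $0<r<1$ the positive atoms have the intended types and distinct positions, and the negative atoms have no type. All positions, and their halves and thirds, are multiples of $10$. Hence there are no conflicts, and $M(p(x)/i)$ is the mass of one atom whenever $x$ is open in direction $i$. Thus $J=h^3>0$ if $x_0$ is the atom of the origin, and $J=0$ for all other atoms. It follows that $\mathbb E\phi>0$. ∎

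In view of Tarski's theorem, the number of atoms needed for an i.i.d. counterexample is not bounded by any computable function of the data.

## 6. Conclusions

An inequality between dual feasible polyhedral functionals holds on all scenario trees exactly if it can be proved, on bounded sets, by a nonanticipative substitution of variables. For the scalar conic class, with cones given by generators, polynomially many linear programs decide the order. Once several dynamic constraints per period are admitted, exact comparison with variable horizon is coNEXP-complete. The same is true of the question whether the timing of information matters, and of multistage robust linear feasibility. Over i.i.d. incomes, comparison in the larger class is undecidable for seven periods.

We have not determined the exact complexity for independent incomes with different distributions, or the complexity of comparing risk measures up to a prescribed tolerance.
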